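# Moral graphs determine most causal directions in sparse Markov equivalence classes, up to a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moral graph of a directed acyclic graph (DAG) is the undirected graphical model associated with it. We prove that, for a uniformly random Markov equivalence class with $p$ vertices and at most $n\ge p\log^4p$ edges, this undirected graph alone determines almost all edges and their directions, up to the sharp threshold $n^*=p^{3/2}\sqrt{(\log p)/8}$. If $(n/n^*)^2\to\gamma$, the largest recoverable fraction of directed edges tends to $1$ for $\gamma\le1$, and to $2/\gamma-1/\gamma^2$ for $\gamma>1$. A polynomial-time algorithm attains the fraction $1$ for $\gamma\le 1/2$. The paper has three parts: preliminary results; examples, theorems and two algorithms; and proofs.

**Contents**

1. Some preliminary results
2. Examples, main results and algorithms
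3. Proofs

## 1. Some preliminary results

In this section we state the question, fix notation, and recall earlier work.

Let $\mathcal S_p^n$ be the set of Markov equivalence classes of DAGs with $p$ labelled vertices and at most $n$ edges. He, Jia and Yu [7, 8] sampled this set to learn how much observational data can reveal about a typical sparse causal model. They observed that most edges have identifiable directions. Finding these directions is usually taken to require much more than an undirected graphical model. We ask how many of them the undirected model already fixes.

### 1.1. Markov equivalence classes and moral graphs

We call a directed edge an *arrow*. In a DAG, $\Pi_w$ is the parent set of $w$, and $F_w=\Pi_w\cup\{w\}$ is the *family* of $w$. A *v-structure* is a subgraph $x\to z\leftarrow y$ with $x,y$ nonadjacent. A class $\mathcal C$ is represented by its *completed PDAG*, in which an edge is directed exactly when all members of $\mathcal C$ orient it in the same way.

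**Lemma 1** (Verma and Pearl [16]). *Two DAGs are equivalent exactly when their skeletons and their v-structures coincide.*

**Lemma 2** (Chickering [5]). *Call $v\to w$ covered if $\Pi_w=F_v$. Reversing a covered arrow gives an equivalent DAG, and any two equivalent DAGs are connected by such reversals.*

**Lemma 3** ([1]; Lemma 12 in [7]). *No triangle of a completed PDAG has exactly two undirected edges.*

The *moral graph* joins two vertices when some family contains both. By Lemma 1 it depends only on the class, and we denote it by $\mathcal M(\mathcal C)$. For a faithful distribution, its edges are the pairs of variables that are dependent given all the others.

A *clique* is any set of pairwise adjacent vertices. For a set $W$, let $\mathrm{cl}(W)$ be the set of vertices that are equal or adjacent to every vertex of $W$ in the moral graph. Logarithms are natural, and intervals are sets of integers.

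### 1.2. Earlier work

Verma and Pearl [17] showed that recognizing moral graphs is NP-complete. Many methods estimate the moral graph first, and then return to the distribution for further tests or scores [10, 11, 13]. The closest to our first algorithm is that of Squires, Amaniampong and Uhler [15]. It removes childless vertices successively, but recomputes the undirected graph from the distribution after each removal. Our algorithms receive one undirected graph and no other information about the distribution.

Recovering random sets from the graph of pairs that they cover has been studied for random intersection graphs [3, 12] and random hypergraphs [4]. The principle that a large clique comes from a single set appears in [12] and, in dual form, in the work of Hamm and Kahn [6]. In those models the sets are identically distributed and have no distinguished element. Here we must also find the child in each family, and the families of a uniform class are dependent.

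Schmid and Sly [14] obtained independent edges in a uniform DAG by conditioning on its layers. We use a related idea for uniform classes, with lexicographically least orders as in [2].

## 2. Examples, main results and algorithms

This section has four parts: three examples, the threshold theorem, two algorithms, and a description of a uniform class by independent edges.

### 2.1. Examples

**Example 1.** This example shows that a moral graph can lose every direction. The three v-structures on three vertices and the complete DAG all have a triangle as their moral graph.

**Example 2.** This example shows that a moral graph can force directions. Take the arrows $1\to2\to3\to5$ and $1\to4\to5$. The moral graph is the cycle $1-2-3-4-1$ together with $3-5-4$. In any DAG, the moral neighbors of a childless vertex are its parents and form a clique. Here only the neighbors of $5$ form a clique. Hence every DAG with this moral graph contains $3\to5\leftarrow4$.

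**Example 3.** This example shows why the argument is hard to repeat. Let $\Pi_4=\{1,2,3\}$ and $\Pi_5=\{3,4\}$, with no other arrows. The family $F_5$ explains the edge $3-4$, although $3$ is also a parent of $4$. So an explained edge cannot simply be deleted. The family $F_4$ is still recoverable, as $\mathrm{cl}(\{1,2,4\})$. However, $1$ or $2$ could equally be its child.

### 2.2. A threshold for the number of edges

Throughout, $p\to\infty$, the class $\mathcal C$ is uniform on $\mathcal S_p^n$, and
$$
n\ge p\log^4p,\qquad \frac{8n^2}{p^3\log p}\to\gamma\in[0,\infty). \tag{2.1}
$$
An *estimator* is a map, which may depend on $p$ and $n$, from undirected graphs to sets of at most $n$ arrows. Its *score* is the number of arrows that it returns on $\mathcal M(\mathcal C)$ and that belong to the completed PDAG of $\mathcal C$, divided by $n$. A score of $1-o(1)$ means that only $o(n)$ edges are missed, added or wrongly directed. Put
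$$
f(\gamma)=\begin{cases}1,&\gamma\le1,\\ 2/\gamma-1/\gamma^2,&\gamma>1.\end{cases}
$$

**Theorem 1** (Directions determined by the moral graph). *Under (2.1), the following hold.*

**(i)** *Some estimator has a score that converges in probability to $f(\gamma)$.*

**(ii)** *For every estimator and every $\varepsilon>0$, the probability that the score exceeds $f(\gamma)+\varepsilon$ tends to zero. This remains true if directions are ignored and every correctly guessed adjacency is counted.*

**(iii)** *An estimator running in time $O(p^4)$ has score at least $f(2\gamma)-o(1)$ with probability tending to one.*

The following informal calculation explains the constant. Put
$$
q=2n/p^2,\qquad \theta(t)=e^{-q^2(p-t)},\qquad B=\lceil q^{-1}\log^2p\rceil ,
$$
so that $q^2p=(\gamma/2+o(1))\log p$. A pair among the first $t=(1-x)p$ vertices of a causal order has no later common child with probability about $\theta(t)=p^{-\gamma x/2+o(1)}$. Only such pairs carry information about the first $t$ families. They outnumber the $p^{3/2+o(1)}$ unknown arrows when $\gamma x<1$. The last $xp$ vertices receive a fraction $2x-x^2$ of the arrows, and $x=1/\gamma$ gives $f$.

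The experiment in [8] concerns classes with far fewer than $p^2$ v-structures. Theorem 1 shows that recovery continues well beyond that range. When $\gamma>0$, the moral graph is already almost complete.

The theorem assumes that the moral graph is known exactly. It does not cover $n<p\log^4p$, which includes the experiments in [7]. We do not know whether $f(\gamma)$ can be attained in polynomial time for $\gamma>1/2$.

### 2.3. Two algorithms to find parent sets from the moral graph

The first algorithm marks explained edges and keeps them in the graph.

> **Algorithm 1.** Find parent sets in polynomial time.
>
> **Input:** a graph $\mathcal M$. **Output:** a list of vertices with parent sets.
>
> 1. Let $R$ contain all vertices, and let all edges be unmarked. Write $U(v)$ for the current set of vertices joined to $v$ by unmarked edges.
> 2. While $U(v)$ is a clique of $\mathcal M$ for some $v\in R$, choose any such $v$ and put $F=\mathrm{cl}(U(v)\cup\{v\})$. Record $F\setminus\{v\}$ as the parent set of $v$, mark all edges inside $F$, and remove $v$ from $R$.

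There are at most $p$ rounds, each costing $O(p^3)$. The second algorithm searches exhaustively for cliques.

> **Algorithm 2.** Find parent sets up to the threshold.
>
> **Input:** $\mathcal M$, $n$, and constants $0<15\varepsilon<x<1$. **Output:** a list of vertices with parent sets.
>
> 1. Put $t_0=\lceil(1-x)p\rceil$, $\tau=p\,\theta(t_0+\varepsilon p)$ and $s=10\varepsilon qp$.
> 2. Repeatedly set aside a vertex with the most non-neighbors among the remaining vertices, until this maximum is below $\tau$. Let $J$ be the set of vertices set aside.
> 3. List $\mathrm{cl}(W)$ for each clique $W\subseteq J$ such that $|W|\ge s$ and no clique $W'\subseteq J$ has $|W'|=|W|+1$ and $|W\cap W'|\ge|W|/2$.
> 4. While some vertex $v$ lies in exactly one listed set $F$, record $F\setminus\{v\}$ as its parent set and remove $F$ from the list.

Among all topological orders of all members of $\mathcal C$, take the one whose sequence of labels is lexicographically least. This order and the skeleton determine a member $\mathcal D$. We call the order and the member *canonical*, and name the vertices $1,\dots,p$ by their positions in this order. The algorithms do not know these positions.

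We say that an algorithm is *correct above $t$* if it records the parent sets in $\mathcal D$ of all vertices $w>t$ before it records any incorrect set.

**Theorem 2** (Correctness of Algorithms 1 and 2). *Under (2.1), each of the following holds with probability tending to one.*

**(i)** *If $n\le p^{3/2}$, Algorithm 1 is correct above $Cp^2(\log p)^3/n$, where $C$ is an absolute constant.*

**(ii)** *For fixed $x\in(0,1)$ with $\gamma x<1/2$, Algorithm 1 is correct above $(1-x)p$.*

**(iii)** *If $0<\gamma x<1$, Algorithm 2 is correct above $(1-x+15\varepsilon)p$.*

### 2.4. A model with independent edges

An *anchored model* consists of the following fixed data:

- a labelling of the positions $1,\dots,p$;
- a number $\rho$ with $|\rho/q-1|\le1/\log p$;
- a DAG on $[1,B]$ whose arrows point forward;
- an *anchor* $\ell(w)\in[w-B,w-1]$ for each $w>B$, with no vertex used as an anchor more than $\log^2p$ times.

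For $w>B$ we put
$$
F_w=\{w,\ell(w)\}\cup R_w,\qquad R_w=\{a<\ell(w):\xi_{aw}=1\},
$$
where the $\xi_{aw}$ are independent Bernoulli$(\rho)$ variables. We call $w$ and $\ell(w)$ the *fixed members* of $F_w$. A probability is *negligible* if it is $O(p^{-k})$ for every $k$.

**Theorem 3** (Independent edges in a uniform class). *Under (2.1), the following hold.*

**(i)** *With probability tending to one, every vertex $w>B$ has the same parent set in all members of $\mathcal C$.*

**(ii)** *If an event has negligible probability uniformly over anchored models, then its probability for the canonical order and member tends to zero.*

## 3. Proofs

We prove Theorem 3 first, then Theorem 2, and finally Theorem 1. We always take $p$ large. The positive constants $c,C$ may change from line to line and may depend on $\gamma,x,\varepsilon$.

### 3.1. Proof of Theorem 3 introduced in Subsection 2.4

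Three counting lemmas are needed. Let $s_m$ be the number of classes with exactly $m$ edges. The first lemma borrows from [7] the idea of making an insertion reversible through a condition on common children.

**Lemma 4.** *For $1\le m\le n$, we have $s_{m-1}\le3q\,s_m$.*

*Proof.* For each class with $m-1$ edges, fix a member $\mathcal G$ and a topological order. Consider a nonadjacent pair $(a,b)$ with $a$ before $b$. Call it bad if it has a common child $z$ such that $a$ is the only vertex of $\Pi_z\setminus\{b\}$ not adjacent to $b$. Each arrow $b\to z$ accounts for at most one bad pair. Hence at least $\binom p2-2n$ nonadjacent pairs are not bad.

For such a pair, add $a\to b$ to obtain $\mathcal G^+$. We claim that $(a,b)$ and the class of $\mathcal G^+$ determine the class of $\mathcal G$. The skeleton is clear, and triples that do not contain both $a$ and $b$ are unchanged. Finally, $a\to z\leftarrow b$ occurs in $\mathcal G$ exactly when $z$ is adjacent to $a$ and $b\to z$ belongs to a v-structure of $\mathcal G^+$. Necessity holds because the pair is not bad, and sufficiency holds because $a$ precedes $b$.

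Thus $(\binom p2-2n)s_{m-1}\le2m\,s_m$, which gives the bound. □

**Lemma 5.** *Suppose that the skeleton of a class has no clique with more than $k$ vertices. Then at most $pk2^k$ pairs $(w,\Pi_w)$ occur among its members.*

*Proof.* In a member, $\Pi_w$ consists of the parents of $w$ in the completed PDAG and a set $K$ of its undirected neighbors. The set $K$ is a clique, since undirected edges lie in no v-structure. By Lemma 3, all edges of the clique $K\cup\{w\}$ are undirected.

Fix one member. A nonempty undirected clique consists of its last vertex and a subset of the set $K$ of that vertex in this member. So there are at most $p2^k$ such cliques, and each gives at most $k$ pairs. □

**Lemma 6.** *With probability tending to one, $\mathcal C$ has exactly $n$ edges, its skeleton has no clique with six vertices, and no $B$ vertices span more than $n/\log^2p$ edges.*

*Proof.* The first claim follows from Lemma 4, since $q\to0$.

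Take a class with $n$ edges whose largest clique has $k\ge6$ vertices. Delete all arrows inside one such clique from a member. The original class is determined by the new class and the $k$ pairs (vertex, new parent set), listed in topological order. Indeed, these data give the skeleton and the v-structures centered in the clique. The other v-structures are those of the new class that are centered elsewhere and whose ends remain nonadjacent.

By Lemmas 4 and 5, the number of such classes is at most
$$
\bigl(pk2^k(3q)^{(k-1)/2}\bigr)^k s_n .
$$
The base is at most $p^{-1/4+o(1)}$, uniformly in $k\ge6$. Summing over $k$ proves the second claim.

Each skeleton carries between $1$ and $p!$ classes. Put $k=\lceil n/\log^2p\rceil\ge p\log^2p$, and note that $B/p\le1/\log^2p$. Comparing with a uniform graph with $n$ edges, the third claim fails with probability at most
$$
p!\,2^p\binom nk(B/p)^{2k}\le p!\,2^p(e/\log^2p)^k\to0.\qquad\square
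$$

**Proof of Theorem 3.** Condition on $\mathcal C$ having $n$ edges. The *frame* of $\mathcal C$ consists of its canonical order and the DAG $\mathcal T$ that $\mathcal D$ induces on $[1,B]$. By Lemma 6, it suffices to treat frames in which $\mathcal T$ has no clique with six vertices and at most $n/\log^2p$ arrows. Fix such a frame that occurs. Given it, $\mathcal D$ is uniform on the nonempty set $\Omega'$ of canonical members with this frame and $n$ arrows.

*Step 1: a set containing $\Omega'$.* For $w>B$, let $h(w)$ be the last position before $w$ that carries a larger label than $w$, if there is one. A canonical member satisfies
$$
\Pi_w\cap[h(w),w-1]\ne\emptyset\quad\text{whenever $w>B$ and $h(w)$ exists}. \tag{3.1}
$$
Otherwise, moving $w$ to position $h(w)$ would give a smaller topological order. Let $\Omega$ be the set of DAGs with $n$ forward arrows that induce $\mathcal T$ and satisfy (3.1). Then $\Omega'\subseteq\Omega$.

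*Step 2: a set contained in $\Omega'$.* Let $\mathcal G$ have forward arrows and induce $\mathcal T$. A *variant* of $\mathcal G$ is obtained by replacing $\mathcal T$ with an equivalent DAG. Variants are equivalent to $\mathcal G$ by Lemma 1. Call $\mathcal G$ *rigid* if no $\Pi_w$ with $w>B$ is a family of a variant. In that case, every covered arrow of a variant lies inside $[1,B]$. By Lemma 2, the class of $\mathcal G$ then consists exactly of its variants.

We claim that every rigid $\mathcal G\in\Omega$ lies in $\Omega'$. Otherwise some variant has a smaller topological order. That order begins with $1,\dots,i-1,v$, where $v>i$ and $v$ has a smaller label than $i$.

- If $v>B$, then $\Pi_v\subseteq[1,i-1]$ while $h(v)\ge i$. This contradicts (3.1).
- If $v\le B$, restrict the order to $[1,B]$. This gives a smaller order for a DAG equivalent to $\mathcal T$. Substituting that DAG into any element of $\Omega'$ contradicts the fact that this element is canonical.

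*Step 3: a product measure.* Under $\mu$, keep $\mathcal T$ and choose the sets $\Pi_w$, $w>B$, independently. Each contains every earlier vertex independently with probability $\rho$, conditioned on (3.1). Then $\mu$ is constant on $\Omega$.

The polynomial that counts the allowed sets $\Pi_w$ by size is either $(1+y)^{w-1}$ or
$$
(1+y)^{h(w)-1}\bigl((1+y)^{w-h(w)}-1\bigr).
$$
Products preserve log-concavity of coefficient sequences without internal zeros [9]. The total number of arrows therefore has a log-concave law, and $n$ is in the interior of its support. Choose $\rho$ so that $n$ is a mode. Then $\mu(\Omega)\ge p^{-2}$.

The number of arrows outside $\mathcal T$ lies stochastically between $Y$ and $Y+p$, where $Y$ is binomial with parameters $\binom p2-\binom B2$ and $\rho$. Since $\mu(\Omega)\ge p^{-2}$, Chernoff's inequality forces $\mathbb EY=n(1+O(\log^{-2}p))$. Hence $|\rho/q-1|\le1/\log p$.

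Given the earlier parent sets, rigidity excludes at most $161p$ values of $\Pi_w$. These are at most $160p$ families of DAGs equivalent to $\mathcal T$, by Lemma 5, and the families $F_v$ with $B<v<w$. Each value has probability at most $(1-\rho)^B/\rho$, which is negligible. So failure of rigidity is negligible under $\mu$, and Step 2 gives $|\Omega'|\ge|\Omega|/2$. For every event $\mathcal E$, it follows that
$$
\mathbb P(\mathcal E\mid\text{frame})\le2p^2\mu(\mathcal E). \tag{3.2}
$$
Applying (3.2) to failure of rigidity proves (i).

*Step 4: anchors.* Under $\mu$, let $\ell(w)$ be the last parent of $w$. The probability that $w$ has no parent in $[w-B,w-1]$ is at most $(1-\rho)^B/\rho$. Also, $\mu(\ell(w)=w-j)$ is nonincreasing in $j$, so it is at most $1/j$.

The number of uses of a given anchor is thus a sum of independent indicators with mean at most $1+\log p$. It exceeds $\log^2p$ with negligible probability. Given all the $\ell(w)$, the vertices before $\ell(w)$ are parents of $w$ independently with probability $\rho$. Outside a negligible event, $\mu$ is therefore a mixture of anchored models. Now (3.2) proves (ii). □

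### 3.2. Proof of Theorem 2 introduced in Subsection 2.3

By Theorem 3, we may work in an anchored model. We write *w.o.p.* (with overwhelming probability) for "outside an event of negligible probability, uniformly over anchored models". In this subsection, adjacency refers to the moral graph.

Put $K_v=\{w>B:v\in F_w\}$. This set depends only on the *column* $(\xi_{vw})_w$ of $v$, and different columns are independent.

**Lemma 7.** *W.o.p. the following hold.*

(a) *For all $w>B$ and all intervals $Q$, we have $|F_w\cap Q|=q\,|Q\cap[1,w]|+o(qp)$, uniformly.*

(b) *For all $v$ and all $t\in[B,p]$, we have $|K_v|\le2qp$ and*
$$
(1-\rho)^{|K_v\cap(t,p]|}\ge c\,\theta(t).
$$
*If $v\le t$, then also $(1-\rho)^{|K_v\cap(t+B,p]|}\le C\theta(t)$.*

*Proof.* Each count is a binomial variable with mean at most $\rho p$, plus at most $\log^2p+1$ fixed terms. W.o.p. all these binomial variables are within $\sqrt{\rho p}\log p$ of their means. Since $\rho p\ge\log^4p$ and $B=o(p)$, this gives (a) and the bound on $|K_v|$.

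The binomial part of $|K_v\cap(t,p]|$ has mean at most $\rho(p-t)$. For $v\le t$, every $w>t+B$ has $\ell(w)>v$, so $|K_v\cap(t+B,p]|$ has mean at least $\rho(p-t-B)$. Finally, $q^2p=O(\log p)$ implies that
$$
|\rho^2-q^2|\,p+\rho\sqrt{\rho p}\log p+\rho^2B+\rho^3p=O(1).
$$
Taking logarithms now gives (b). □

The next lemma removes the ambiguity about the child seen in Example 3.

**Lemma 8.** *Let $t\ge B$. W.o.p., for every $a\le t$ and every $w>t+3B\log p$, at least two children of $a$ exceed $t$ and are ancestors of $w$.*

*Proof.* Put $k=\lceil\log p\rceil$ and $Q_j=(t+(2j-1)B,\;t+2jB]$ for $1\le j\le k$. Let $A_{k+1}=\{w\}$, and let $A_j$ consist of the vertices of $Q_j$ with a child in $A_{j+1}$. All anchors of vertices in $A_{j+1}$ lie after $Q_j$. So, given $A_{j+1}$, the size $|A_j|$ is binomial with mean
$$
B\bigl(1-(1-\rho)^{|A_{j+1}|}\bigr)\ge \tfrac12B\min(1,\rho|A_{j+1}|).
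$$
Since $\rho B\ge\frac12\log^2p$, w.o.p. $|A_j|\ge\min(B/4,\,3|A_{j+1}|)$ at every step. Hence $|A_1|\ge B/4$. The number of children of $a$ in $A_1$ is then binomial with mean at least $\frac18\log^2p$, so it is at least two w.o.p. A union bound over $a$ and $w$ completes the proof. □

Let $v\in F_w$ and $z\notin F_w$. A *witness* for $(v,w,z)$ is a vertex $a\in F_w\setminus\{v\}$ such that $F_w$ is the only family containing both $a$ and $v$, and $a$ is not adjacent to $z$.

**Lemma 9.** *Let $t\ge B$ and $L=\lceil B\,\theta(t)^{-2}\rceil$. W.o.p., every such triple with $w>t+L+B$ has a witness.*

*Proof.* Condition on the columns of $v$ and $z$. Suppose that they satisfy Lemma 7(b) and that $w\in K_v\setminus K_z$. Put $H=(K_v\cup K_z)\cap(t,p]$. Discard from $(t,t+L]$ all fixed members of families indexed by $H$. This discards at most $8qp\le L/2$ vertices, including $v$ and $z$ if they lie in the interval.

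A remaining vertex $a$ is a witness if $\xi_{aw}=1$ and $a\notin R_r$ for all $r\in H\setminus\{w\}$. These events are independent over $a$, and each has probability at least $c\rho\,\theta(t)^2$. The probability that none occurs is at most $e^{-c\rho B}$. A union bound over the triples completes the proof. □

**Proof of (i) and (ii) of Theorem 2.** Take $t\ge B$, and put $t'=t+L+B$ and $t''=t'+3B\log p$. Assume the conclusions of Lemma 9 for $t$ and of Lemma 8 for $t'$. We show that Algorithm 1 is correct above $t''$.

Suppose that all records so far are correct, that $R$ contains the parents of all its vertices, and that $R$ contains a vertex above $t''$. The marked edges are then exactly those inside families of removed vertices.

First, no vertex $v$ lying in two families $F_{w'},F_w$, with $t'<w'<w$ and $w',w\in R$, can be chosen. Indeed, let $z$ be a witness for $(v,w',w)$. Then $z\in U(v)$ and $z\notin F_w$. A witness for $(v,w,z)$ is another vertex of $U(v)$, and it is not adjacent to $z$. Hence $U(v)$ is not a clique.

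By Lemma 8, this excludes every $v\le t'$. It also excludes every $v>t'$ with a child in $R$. So a chosen vertex $v$ exceeds $t'$ and has no child in $R$. Consequently $U(v)\subseteq\Pi_v$, and $U(v)$ contains a witness for $(v,v,z)$ for every $z\notin F_v$. It follows that $\mathrm{cl}(U(v)\cup\{v\})=F_v$, and the induction continues. The algorithm cannot stop at this stage, because the last vertex of $R$ passes the test.

For (i), take $t=B$. Then $\theta(t)\ge e^{-4}$, so $t''=O(B\log p)=O(p^2(\log p)^3/n)$. This is $o(p)$, so (ii) also follows when $n\le p^{3/2}$.

For (ii) with $n>p^{3/2}$, choose $x'\in(x,1)$ with $\gamma x'<1/2$, and take $t=\lceil(1-x')p\rceil$. Then $L=p^{1/2+\gamma x'+o(1)}=o(p)$, so $t''\le(1-x)p$. □

Three further lemmas are needed for (iii). From now on $\gamma>0$, so that $q=p^{-1/2+o(1)}$ and $q^{-2}=O(p/\log p)$.

**Lemma 10.** *Fix $x\in(0,1)$ and let $t_0=\lceil(1-x)p\rceil$. W.o.p. the following hold.*

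(a) *For all $v\le t_0\le u$, the vertex $v$ has at most $C\bigl(p\,\theta(t_0)+q^{-2}\theta(u)+\log^2p\bigr)$ non-neighbors in $[1,u]$.*

(b) *If $\gamma x<1$, every $v>t_0$ has at least $cp\,\theta(v)$ non-neighbors in $[1,t_0]$.*

*Proof.* Condition on a column of $v$ that satisfies Lemma 7(b).

For (a), let $a\ne v$ and $t=\max(a,t_0)$. If $a$ is not adjacent to $v$, then $\xi_{ar}=0$ for all $r\in K_v\cap(t+B,p]$. These events are independent over $a$ and have probabilities at most $C\theta(t)$. Since $\sum_{a\le u}\theta(a)\le2q^{-2}\theta(u)$, Chernoff's inequality gives (a).

For (b), discard the at most $2qp$ anchors of vertices in $K_v$. Every other $a\le t_0$ is, independently, a non-neighbor with probability at least $(1-\rho)^{|K_v|}\ge c\,\theta(v)$. Since $p\,\theta(v)\ge p^{1/2}$, Chernoff's inequality applies again. □

For the rest of this subsection assume $\gamma x<1$, and take $t_0,\tau,s$ from Algorithm 2. Put
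$$
\alpha=\frac{\gamma x}2,\qquad\delta=\frac{1/2-\alpha}{10},\qquad I=(t_0,p],\qquad I'=(t_0+2\varepsilon p,\,p].
$$
Let $E$ be a set of pairs. We say that $E$ is *lightly covered* if each of its pairs lies in some $R_r$ that contains at most $p^{3\delta}$ pairs of $E$.

**Lemma 11.** *If $E$ is fixed and each of its pairs meets $I$, then $E$ is lightly covered with probability at most $\exp(-p^{-\alpha-4\delta}|E|)$. The same bound holds if we condition on one set $R_w$ and do not allow it to be used.*

*Proof.* Only sets $R_r$ with $r>t_0$ can contain a pair of $E$. Reveal them in order, ignoring those that contain more than $p^{3\delta}$ pairs of $E$. Let $u_r$ be the number of pairs still uncovered after step $r$, so that $u_{t_0}=|E|$.

The decrement $X=u_{r-1}-u_r$ is at most $p^{3\delta}$ and has conditional mean at most $\rho^2u_{r-1}$. For $0<\lambda\le\lambda_0=p^{-3\delta}/\log p$, we have $e^{\lambda X}\le1+(1+1/\log p)\lambda X$. With $\eta=(1+1/\log p)\rho^2$, this gives
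$$
\mathbb E\,e^{-\lambda u_r}\le\mathbb E\,e^{-\lambda(1-\eta)u_{r-1}}.
$$
Iterating backward from $r=p$ and $\lambda=\lambda_0$, we obtain
$$
\mathbb P(u_p=0)\le\exp\bigl(-\lambda_0(1-\eta)^{p-t_0}|E|\bigr).
$$
Finally, $(1-\eta)^{p-t_0}=p^{-\alpha+o(1)}$. For the second statement, take $X=0$ at step $w$. □

**Lemma 12.** *W.o.p., distinct families with indices above $B$ share at most $\log^2p$ vertices, and the following hold.*

(a) *Every clique $W\subseteq I$ with $|W|\ge s$ has at least $0.9|W|$ vertices in one family.*

(b) *Suppose that $Y=F_w\cap I'$ has at least $s/2$ vertices, that $Z\cap F_w=\emptyset$, and that $1\le|Z|\le|Y|/2$. Then more than $|Z|$ vertices of $Y$ have a non-neighbor in $Z$.*

*Proof.* The size $|R_r\cap R_w|$ is binomial with mean $O(\log p)$, which gives the first claim. We need two more facts that hold w.o.p.

Call $r$ *heavy for $Z$* if $|R_r\cap Z|\ge p^\delta$. The first fact is that
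$$
\sum_{r\text{ heavy for }Z}|F_r\cap Z|\le\frac5\delta|Z|\qquad\text{whenever }|Z|\le2qp. \tag{3.3}
$$
Fix $Z$, where we may assume $|Z|\ge p^\delta$. Let $X_r=|R_r\cap Z|$ if $r$ is heavy, and $X_r=0$ otherwise. For $k\ge p^\delta$,
$$
\mathbb P(X_r=k)\le(e\rho|Z|/k)^k\le p^{-3\delta k/4}.
$$
Hence $\mathbb E\,p^{\delta X_r/2}\le1+1/p$. By independence and Markov's inequality, $\sum_rX_r$ exceeds $4|Z|/\delta$ with probability at most $e\,p^{-2|Z|}$. A union bound over $Z$ proves (3.3), since each family has only two fixed members.

The second fact is that, for all $w>B$ and all $z$,
$$
\#\{r\ne w:\ z\in R_r\text{ and }F_r\text{ has a fixed member in }F_w\}\le\log^4p. \tag{3.4}
$$
Indeed, given $F_w$ with $|F_w|\le2qp$, this count is binomial with mean $O(\log^3p)$.

We now assume these facts and Lemma 7.

*Proof of (a).* It suffices to consider sizes $k=|W|\le2qp$. A larger clique would contain one of size $\lfloor2qp\rfloor$, and no family is large enough to hold nine tenths of that. Note that $k=p^{1/2+o(1)}$.

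Suppose that every set $F_r\cap W$ has fewer than $0.9k$ vertices. Call $r$ *special* if it is heavy for $W$ or $F_r$ has a fixed member in $W$. We bound the pairs of $W$ covered by special families in three groups.

- At most $k(\log^2p+1)$ special indices are not heavy. Each has $|F_r\cap W|\le p^\delta+2$, so together they cover $o(k^2)$ pairs.
- By (3.3), heavy indices with $|F_r\cap W|\le\delta k/250$ cover at most $k^2/100$ pairs.
- By (3.3), the number of other heavy indices is bounded. Their families overlap in at most $\log^2p$ vertices, so the sizes $|F_r\cap W|$ sum to at most $k+o(k)$. They cover at most $(0.45+o(1))k^2$ pairs.

The set $E$ of the remaining pairs of $W$ therefore has at least $k^2/30$ elements. Since $W$ is a clique, each of these pairs lies in $R_r$ for some $r$ that is not special. Hence $E$ is lightly covered.

The set $E$ is determined by $W$ and the list of sets $F_r\cap W$ with $r$ special. That list has total size at most $kp^{2\delta}$. So $E$ belongs to a nonrandom collection of at most $\exp(kp^{3\delta})$ sets. By Lemma 11, the probability of this case is at most
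$$
\sum_{s\le k\le2qp}\exp\bigl(kp^{3\delta}-p^{-\alpha-4\delta}k^2/30\bigr).
$$
This is negligible, because $p^{-\alpha-4\delta}k=p^{6\delta+o(1)}$.

*Proof of (b).* Fix $w$ and condition on $R_w$. Suppose that (b) fails for a set $Z$ of size $j$. Remove from $Y$ the at most $j$ vertices with a non-neighbor in $Z$, leaving $Y'$. Every pair $(z,y)\in Z\times Y'$ then lies in a family $F_r$ with $r\ne w$, and each such family meets $Y$ in at most $\log^2p$ vertices.

Call the pair *exceptional* if it lies in such a family in one of the following ways.

- The index $r$ is heavy for $Z$. By (3.3), there are $O(j\log^2p)$ such pairs.
- The vertex $z$ is a fixed member of $F_r$. There are $O(j\log^4p)$ such pairs.
- The vertex $y$ is a fixed member of $F_r$ and $z\in R_r$. By (3.4), there are $O(j\log^4p)$ such pairs.

The set $E$ of the other pairs has at least $js/5$ elements. Each of them lies in a set $R_r$, $r\ne w$, that contains at most $p^\delta\log^2p$ pairs of $E$. So $E$ is lightly covered without using $R_w$.

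Given $R_w$, the set $E$ is determined by $Z$, by $Y\setminus Y'$ and by the exceptional pairs. There are at most $\exp(jp^{2\delta})$ possibilities. By Lemma 11, the probability of failure is at most
$$
p\sum_{j\ge1}\exp\bigl(jp^{2\delta}-p^{-\alpha-4\delta}js/5\bigr),
$$
which is negligible. □

**Proof of (iii) of Theorem 2.** We follow Steps 2, 3 and 4 of Algorithm 2.

*Step 2 gives $I'\subseteq J\subseteq I$.* Suppose that all of $[1,t_0]$ remains, and let $u$ be the last remaining vertex. Suppose also that some $v\le t_0$ has at least $\tau$ remaining non-neighbors. We have $p\,\theta(t_0)+\log^2p=o(\tau)$. By Lemma 10(a), the number of these non-neighbors is therefore $O(q^{-2}\theta(u))=o(p\,\theta(u))$. In particular $u>t_0$. By Lemma 10(b), $u$ has more remaining non-neighbors than $v$.

So no vertex of $[1,t_0]$ is ever set aside. By Lemma 10(b) again, each vertex of $I'$ has more than $\tau$ non-neighbors in $[1,t_0]$, and it is eventually set aside.

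*Step 3 lists only true families.* Put $T_w=F_w\cap J$. Let $W\subseteq J$ be any clique with $|W|\ge s$. Take $F_w$ from Lemma 12(a), and put $Z=W\setminus F_w$, so that $|Z|\le0.1|W|$. By Lemma 7(a),
$$
|F_w\cap I'|\ge0.9|W|-3\varepsilon qp\ge0.6|W|.
$$
If $Z$ is nonempty, Lemma 12(b) shows that $W$ omits more than $|Z|$ vertices of $T_w$. If $Z$ is empty, then $W\subseteq T_w$. In either case,
$$
W=T_w\quad\text{or}\quad|W|<|T_w|. \tag{3.5}
$$
In the second alternative, $T_w$ has a subset of size $|W|+1$ that contains $W\cap T_w$, so $W$ is rejected. In the first, Lemma 12(b) with $|Z|=1$ gives $\mathrm{cl}(W)=F_w$.

*Step 3 lists every $F_w$ with $w>t'$, where $t'=\lceil t_0+14\varepsilon p\rceil$.* For such $w$, Lemma 7(a) gives $|T_w|\ge s$. Suppose that a clique $W'$ causes $T_w$ to be rejected. Nine tenths of $W'$ lie in one family, and at least $|T_w|/2$ of its $|T_w|+1$ vertices lie in $F_w$. Since distinct families share at most $\log^2p$ vertices, that family is $F_w$. This contradicts (3.5) applied to $W'$.

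*Step 4 finds the children.* Apply Lemma 8 to $t'$, and put $t''=t'+3B\log p$. Suppose that a family with index above $t''$ is still listed. Suppose also that every family removed so far was an $F_w$ with $w>t'$, removed through $w$ itself. Such a removal is possible only after the families of all children of $w$ are gone. Hence, if $F_u$ is still listed, so is $F_r$ for every ancestor $r>t'$ of $u$.

By Lemma 8, every $v\le t'$ then lies in at least two listed families. A vertex $v>t'$ that lies in a listed $F_w$ with $w\ne v$ also lies in the listed family $F_v$. So the next removal is again of the stated form. A removal is possible, since the largest listed index lies in only its own family.

Thus Algorithm 2 is correct above $t''$, and $t''\le(1-x+15\varepsilon)p$. □

### 3.3. Proof of Theorem 1 introduced in Subsection 2.2

Summing Lemma 7(a) shows that, for fixed $x\in(0,1)$, w.o.p. the number of arrows into vertices above $(1-x)p$ is
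$$
(2x-x^2+o(1))\,n. \tag{3.6}
$$
By Theorem 3, with probability tending to one, (3.6) holds for $\mathcal D$ and all these arrows belong to the completed PDAG.

**Proof of (i) and (iii) of Theorem 1.** Turn either algorithm into an estimator by keeping the first $n$ arrows that it records. If the algorithm is correct above $t$, all arrows into vertices above $t$ are kept.

For (iii), apply Theorem 2(ii) and (3.6), with $x$ approaching $\min(1,1/(2\gamma))$. When $\gamma=0$, this minimum is $1$, and (i) follows as well.

For $\gamma>0$, apply Theorem 2(iii) and (3.6). Let $x$ increase to $\min(1,1/\gamma)$ and $\varepsilon$ decrease to zero, sufficiently slowly as $p$ grows. The score is then at least $f(\gamma)-o(1)$ with probability tending to one. The matching upper bound is (ii). □

**Proof of (ii) of Theorem 1.** There is nothing to prove for $\gamma\le1$. Let $\gamma>1$, fix $x\in(1/\gamma,1)$, and put $t=\lceil(1-x)p\rceil$. Fix an estimator and an anchored model.

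We have $\theta(t)=p^{-\gamma x/2+o(1)}$ with $\gamma x>1$. Apply Lemma 10(a) with $u=t$. For some constant $\delta'>0$, w.o.p. the moral graph has at most $p^{3/2-\delta'}$ nonadjacent pairs inside $[1,t]$. There are only $e^{o(n)}$ lists of at most that many pairs.

Condition on all families $F_w$ with $w>t$. They decide every moral adjacency that involves a vertex above $t$. The moral graph, and hence the output of the estimator, is now a function of the list of nonadjacent pairs inside $[1,t]$.

For each fixed list, the output gives a fixed set of at most $n$ pairs. The variables $\xi_{aw}$ with $w\le t$ are independent of the conditioning. The probability that at least $\varepsilon n/2$ of these pairs have $w\le t$ and $\xi_{aw}=1$ is therefore at most $2^n\rho^{\varepsilon n/2}$. This remains negligible after multiplication by $e^{o(n)}$.

Every other arrow inside $[1,t]$ comes from an anchor or lies inside $[1,B]$. There are at most $p+B^2=o(n)$ of these. Together with (3.6), this shows that w.o.p. the estimator guesses at most
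$$
(2x-x^2+\varepsilon/2+o(1))\,n
$$
adjacencies of the DAG correctly. Choose $x$ so close to $1/\gamma$ that $2x-x^2<f(\gamma)+\varepsilon/4$. Theorem 3(ii) transfers the bound to a uniform class. □
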